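# Sampling Time and Dead Time of Iterative Sequential Action Control over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the sampling time $h$ of iterative Sequential Action Control (iSAC) must depend on the prediction horizon $T$. The method stores a control plan and overwrites it with one constant action per sample. We consider linear plants with unconstrained inputs and positive definite quadratic costs on the state. On single-input planar plants with two distinct positive poles, timing actions of bounded duration by the mode insertion gradient requires $h$ to be exponentially small in $T$. Choosing the sampling interval and value that reduce the cost most removes this dependence. For every controllable plant, one sampling time then gives exponential stability for all sufficiently long horizons, without a terminal controller or a Lyapunov terminal cost. Long horizons still have a price. Suppose a single-input plant has a dominant real pole $\lambda_1$ and starts, with a zero plan, on the eigenvector of a pole $\lambda_2\in(0,\lambda_1)$. Then every sequence of actions that keeps the predicted cost within a fixed multiple of its initial value has a dead time of at least $T-\ln(1/h)/(\lambda_1-\lambda_2)-O(1)$. A planar example attains this bound.

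## I. Introduction

Fast implementations of model predictive control (MPC) rarely solve the open-loop problem to optimality. They keep the previous plan, improve it a little, and rely on frequent sampling. Iterative Sequential Action Control, introduced by Tzorakoleftherakis and Murphey [1] as an extension of [2], is an extreme case. At each sample it overwrites the stored plan by a constant on one interval, located by the mode insertion gradient [3]. Its cost has no control penalty, and no terminal controller is designed. Convergence is derived from a contractive constraint on the cost, under the proviso that the sampling time is small enough.

Lengthening the horizon is the usual substitute for a terminal design. It is therefore natural to ask what one action per sample can do with a long horizon. Must the sampling rate grow with the horizon, and how much of the horizon can the controller use? We give three answers for linear plants with unconstrained inputs and positive definite quadratic costs.

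1. With the timing rule of [1] and actions of bounded duration, the sampling rate must grow exponentially with the horizon. This holds for every controllable single-input planar plant with two distinct positive poles (Theorem 1).
2. With a normalized timing rule and the cost-minimizing action value, both available in closed form, the sampling rate need not grow at all. This holds for every controllable plant, with any number of inputs and unstable modes (Theorem 2). It extends locally to nonlinear plants with controllable linearization.
3. On a single-input plant with a dominant real pole, started from a zero plan on a slower unstable real mode, every rule that respects the contractive constraint leaves the plant essentially uncontrolled for all but $O(\ln(1/h))$ of the first horizon (Theorem 3). The coefficient of the logarithm is sharp (Proposition 1).

Earlier results on suboptimal MPC mostly use one of two mechanisms. The first is a terminal design that makes the shifted plan acceptable [4], [5]. It also underlies schemes that update blocks of variables [6], [7]. The second is contraction of the optimizer toward the exact solution. Liao-McPherson et al. [8] bound the required number of iterations in this way, and list a shorter horizon among the means of securing stability. Chen, Bullo and Dall'Anese [9] show that one iteration of a contractive solver suffices under fast sampling, with a threshold that depends on the contraction factor. A related timescale argument appears in [10]. Without a terminal design, long horizons stabilize exact MPC [11], [12], and incomplete optimization can be allowed if iterations continue until a descent test is passed [13].

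Theorem 2 uses neither mechanism. At a fixed sampling time, it covers problems whose number of variables grows without bound and whose conditioning, for unstable plants, deteriorates exponentially [14]. The proof never compares the plan with the optimal plan. We know of no earlier horizon-independent result for single-interval updates without a terminal design, and of no earlier form of the dead-time bound.

Section II fixes notation. Section III treats the original timing rule and defines the new one. Sections IV and V give the stability and dead-time results, and Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries - Iterative Sequential Action Control

Consider the plant
$$\dot x=Ax+Bu,\qquad x(0)=x^0\in\mathbb R^n,\qquad u(t)\in\mathbb R^p. \tag{1}$$
The sampling time is $h\le1$ (written $t_s$ in [1]), the horizon is $T=Nh$ with $N$ an integer, and $t_i=ih$. The intervals $[t_j,t_{j+1})$ are called *cells*. The cost at step $i$ is
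$$\|x\|_i^2=\int_{t_i}^{t_i+T}|x(t)|_Q^2\,dt+|x(t_i+T)|_P^2, \tag{2}$$
where $|x|_Q^2=x^\top Qx$. The associated inner product is $\langle\cdot,\cdot\rangle_i$. We omit the subscript on the window $[0,T]$.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has full column rank, and $Q$ and $P$ are positive definite.

This assumption holds throughout. The rank condition only removes redundant inputs.

**Definition 1.** A *run* is a sequence of piecewise constant inputs $u_{-1},u_0,u_1,\dots$ on $[0,\infty)$. The initial plan $u_{-1}$ vanishes after time $T$. Each $u_i$ is obtained from $u_{i-1}$ by one *action*, which overwrites it by a constant on one subinterval of $[t_i,t_i+T]$. A run is *cold-started* if $u_{-1}=0$.

Cold-started runs are the plan sequences of [1] with zero nominal control. Let $x_i$ solve (1) with input $u_i$. The closed loop $(x_{cl},u_{cl})$ coincides with $(x_i,u_i)$ before time $t_{i+1}$. At step $i$ the *default trajectory* is $x_{i-1}$. We write
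$$J_i=\|x_i\|_i^2,\qquad J_i^{def}=\|x_{i-1}\|_i^2,\qquad J_{init}=J_0^{def},\qquad X_i=x_i(t_i+T).$$
The incurred cost plus the predicted cost is
$$S_i=\int_0^{t_i}|x_{cl}|_Q^2\,dt+J_i=\int_0^{t_i+T}|x_i|_Q^2\,dt+|X_i|_P^2 ,$$
and we set $S_{-1}=J_{init}$. The contractive constraint of [1], together with the requirement that the first action not increase the cost, reads
$$S_i\le S_{i-1},\qquad i\ge0. \tag{3}$$

Actions are computed from the adjoint of the default trajectory:
$$-\dot\rho=A^\top\rho+Qx_{i-1},\qquad \rho(t_i+T)=Px_{i-1}(t_i+T),\qquad \Gamma=B^\top\rho. \tag{4}$$

**Remark 1.** No sampling time can keep (3) feasible for arbitrary horizons. Take the double integrator with position $y$, $Q=I$, $x^0=(1,0)^\top$ and a cold start, so that $J_{init}=T+P_{11}$. If (3) always holds, then $\int_0^\infty(y^2+\dot y^2)\,dt\le J_{init}$, and hence $y(t)^2\ge1-J_{init}$ for all $t$. These inequalities are incompatible when $T+P_{11}<1$. The feasibility argument of [1, Proposition 2] concerns one step at a given state and plan, so it does not supply a sampling time valid for a whole run.

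## III. From Gradient Timing to Best Actions

### A. Gradient timing

For one input and no saturation, the mode insertion gradient along the action schedule of [1] is $\alpha_d\Gamma^2/(\Gamma^2+R)$, with $\alpha_d<0$ and a constant $R>0$. The action is therefore placed at a maximizer of $|\Gamma|$. Its duration is at most the initial guess of the line search.

**Definition 2.** Fix $\ell\ge1$. A run is *gradient-timed* if every action interval has length at most $\ell$ and its closure contains a maximizer of $|\Gamma|$ on $[t_i,t_i+T]$.

The action values are unrestricted, so this covers every choice of $\alpha_d$, $R$ and backtracking rule. Every controllable single-input planar plant with two distinct positive poles can be written as
$$A=\operatorname{diag}(\lambda_1,\lambda_2),\qquad B=b=(1,1)^\top,\qquad \Delta:=\lambda_1-\lambda_2>0,\qquad\lambda_2>0. \tag{5}$$

**Theorem 1 (Gradient Timing Needs Exponentially Fast Sampling).** For the plant (5) and any $Q,P,\ell$, there are constants $C,T_1$ with the following property. Let $T\ge T_1$, and consider a cold-started, gradient-timed run from a nonzero multiple of $(0,1)^\top$.

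(a) If $h\ge Ce^{-\Delta T}$, then (3) fails at some step with $t_i\le C$.

(b) If $h\ge Ce^{-2\Delta T}$ and each action overwrites one cell with the cost-minimizing value, then $x_{cl}$ is unbounded.

*Proof:* See Appendix.

The theorem includes terminal costs that are control Lyapunov functions. For such a cost, an action in the last cell satisfies (3) whenever $h$ is small, whatever $T$ is (see the end of the proof of Proposition 1). The failure is therefore caused by the timing rule.

### B. Best actions

Suppose the plan is constant on cells. Adding $w/h$ to the input on cell $j$ of the current window changes the cost by
$$2w^\top\bar\Gamma_j+w^\top G_jw .$$
Here $\bar\Gamma_j$ is the mean of $\Gamma$ on that cell, and $w^\top G_jw$ is the cost (2) of the response to the added input. The matrices $G_j$ are positive definite. They depend only on the position of the cell in the window and can be computed offline.

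**Definition 3.** A *best-action run* starts from a plan that is constant on cells. At each step it selects
$$j\in\arg\max_k\ \bar\Gamma_k^\top G_k^{-1}\bar\Gamma_k \tag{6}$$
and adds $-h^{-1}G_j^{-1}\bar\Gamma_j$ to the input on cell $j$. Ties may be broken arbitrarily.

As in [1], a step needs one forward simulation, one backward simulation and a scan over application times. Rule (6) is the timing rule of [1] applied to cell means, with the constant weight $R$ replaced by $G_k$. For a fixed least-squares problem this step is matching pursuit [15], or block coordinate descent with the Gauss–Southwell–Lipschitz rule [16].

## IV. Horizon-Independent Stability Analysis

### A. Linear case

**Theorem 2 (One Sampling Time for All Long Horizons).** There are positive constants $h_0,T_0,C,\mu,\theta$, depending only on $(A,B,Q,P)$, with the following property. For all $h\le h_0$ and $T\ge T_0$, every best-action run satisfies
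$$\int_0^{t_i}|x_{cl}|_Q^2\,dt+J_i\le\Big(1+C\big(e^{-2\mu T}+h^{2\theta}\big)\Big)J_{init},\qquad i\ge0. \tag{7}$$
Moreover, $J_i\le J_i^{def}\le K(1-1/K)^iJ_{init}$ for some $K=K(T,h)>1$. In particular, the closed loop is globally exponentially stable in the plant state and the stored plan.

*Proof:* See Appendix.

Inequality (7) is the summed form of (3), up to a factor close to one. Individual steps may violate (3). Accumulated descent conditions were used for exact MPC in [17].

The idea of the proof is as follows. Shifting the window adds at most a multiple of $h|X_i|^2$ to $S_i$, so only the terminal state needs to be estimated. Consider an input direction whose response grows at rate $\nu>0$. Within distance $\ln(1/h)/(2\nu)$ of the end of the window, the gradient in that direction is controlled by the decrease that the best action achieves. Farther from the end, later actions hardly change the plan in that direction, so the plan can be charged to the cost that the plant will actually incur. A test trajectory joins the two estimates, with a separate threshold for each growth rate.

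### B. Nonlinear case

Let $\dot x=f(x,u)$ be control-affine and $C^1$, with $f(0,0)=0$ and inputs restricted to a neighborhood of zero. Compute the default trajectory from $f$, and use the Jacobians along it in (4). Take the matrices $G_j$ from the linearization $(A,B)$ at the origin.

**Corollary 1.** If the linearization and cost satisfy Assumption 1, this controller is locally exponentially stabilizing for all $h\le h_0$ and $T\ge T_0$, with $h_0,T_0$ as in Theorem 2. The neighborhood of attraction may depend on $T$ and $h$.

*Proof:* See Appendix.

## V. Dead Time

### A. A bound for every choice of actions

For $x^0\ne0$ and $\gamma\in(0,1)$, define the *dead time*
$$\tau_\gamma=\inf\big\{t\ge0:\ |x_{cl}(t)-e^{At}x^0|\ge\gamma\,|e^{At}x^0|\big\}.$$
The next result places no restriction on the values, times or durations of the actions.

**Theorem 3 (Dead Time).** Let $p=1$. Suppose $A$ has a simple real eigenvalue $\lambda_1>0$, and all other eigenvalues have smaller real part. There is a constant $C=C(A,B,Q,P)$ such that every cold-started run with $\sup_iJ_i\le KJ_{init}$, $K\ge1$, satisfies
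$$|x_{cl}(t)-e^{At}x^0|\le \frac Ch\,e^{-\lambda_1(T-t)}\sqrt{KJ_{init}},\qquad t\ge0. \tag{8}$$
If $x^0$ is an eigenvector with eigenvalue $\lambda_2\in(0,\lambda_1)$, then
$$\tau_\gamma\ge T-\frac{\ln(1/h)+\ln(C\sqrt K/\gamma)}{\lambda_1-\lambda_2}. \tag{9}$$

*Proof:* See Appendix.

The theorem applies with $K=1$ to every cold-started run satisfying (3). By (7), it also applies to cold-started best-action runs, with $K$ independent of $T$ and $h$. In the situation of (9) and at fixed $h$, the state grows to order $e^{\lambda_2T}|x^0|$ before the controller has any substantial effect. The closed-loop cost is then at least of order $J_{init}$, so the dependence of (7) on $J_{init}$ has the correct order in $T$.

The linearized upright cart-pendulum is also covered by (8). If only the cart is displaced, then $x^0$ is an equilibrium and $J_{init}=O(T|x^0|^2)$ for $T\ge1$. The dead time is at least $T-\lambda_1^{-1}\ln(\sqrt T/h)-O(1)$.

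**Proposition 1 (Sharpness).** Consider (5) with $Q=I$, and let $P>0$ solve $A^\top P+PA-Pbb^\top P+2I=0$. There are $\gamma,C,h_1>0$ with the following property. For $h\le h_1$ and $T\ge\ln(1/h)/\Delta$, some cold-started run from $(0,1)^\top$ satisfies (3) at every step and has
$$\tau_\gamma\le T-\frac{\ln(1/h)}{\lambda_1-\lambda_2}+C .$$

*Proof:* See Appendix.

### B. Discussion and limitations

Theorem 2 makes the number of actions per unit time independent of the horizon. The simulations within a step still take work proportional to $N$, and we do not claim that the decay rate is uniform in $T$. Input bounds and nonlinear dynamics are treated only locally.

Theorem 3 concerns cold starts and is informative when $x^0$ excites the fastest mode weakly. It does not apply if the initial plan is optimized, or if predictions are made under a stabilizing nominal feedback as in [14]. In the situation of (9), it shows that horizon length beyond a multiple of $\ln(1/h)$ turns into delay.

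## VI. Conclusion

For linear-quadratic iSAC, the sampling rate required by a long horizon depends on how the application time is chosen. Gradient timing can require an exponentially large rate, while best actions stabilize every controllable plant at a rate independent of the horizon. For cold starts on single-input plants with a dominant real pole and a slower unstable real pole, the restriction to one action per sample also imposes a dead time. Our lower bound on it is attained, up to an additive constant, by a planar example.

## Appendix

The symbols $C$ and $c$ denote positive constants that may change from line to line. They never depend on $T$, $h$, the step or the run. The input appended by a shift is zero, so
$$J_{i+1}^{def}\le J_i-\int_{t_i}^{t_{i+1}}|x_{cl}|_Q^2\,dt+Ch|X_i|^2. \tag{10}$$
Components of planar vectors are written $[\,\cdot\,]_1$ and $[\,\cdot\,]_2$.

### A. Proof of Theorem 1

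The first lemma is also the basis of Theorem 3.

**Lemma 1.** Let $p=1$, and let $\lambda_1>0$ be a real eigenvalue of $A$. If a cold-started run has $J_{init},J_0,\dots,J_q\le\bar J$, then
$$\int_0^\infty e^{-\lambda_1s}|u_q(s)|\,ds\le Ch^{-1}e^{-\lambda_1T}\bar J^{1/2}.$$

*Proof:* By controllability there is a left eigenvector $w$ for $\lambda_1$ with $w^\top B=1$. Put
$$\omega_i=w^\top x^0+\int_0^\infty e^{-\lambda_1s}u_i\,ds,\qquad m_i=\int_0^\infty e^{-\lambda_1s}|u_i|\,ds .$$
For $i\ge0$ we have $\omega_i=e^{-\lambda_1(t_i+T)}w^\top X_i$. Since $P>0$, this gives $|\omega_i|\le Ce^{-\lambda_1(t_i+T)}\bar J^{1/2}$ for $i\le q$. Likewise $|\omega_{-1}|\le Ce^{-\lambda_1T}\bar J^{1/2}$.

On the interval $U$ of action $i$, the input $u_i$ is constant and so has one sign. Hence
$$\int_Ue^{-\lambda_1s}|u_i|\,ds=\Big|\int_Ue^{-\lambda_1s}u_i\,ds\Big|\le\int_Ue^{-\lambda_1s}|u_{i-1}|\,ds+|\omega_i-\omega_{i-1}|.$$
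Thus $m_i\le m_{i-1}+|\omega_i|+|\omega_{i-1}|$. Since $m_{-1}=0$, summing the geometric series proves the lemma. ∎

For the plant (5), let $W>0$ solve $A^\top W+WA=Q$, and put $H=P+W$. There is $c_0>0$ such that $\max_{s\in[0,1]}|b^\top e^{-As}\zeta|\ge c_0|\zeta|$ for all $\zeta$. Fix $\ell_0\ge1$ such that $|b^\top e^{-As}\zeta|\le c_0|\zeta|/2$ for $s\ge\ell_0$, and set $s_*=\ell_0+\ell$.

**Lemma 2.** Let $T\ge s_*$, and let $x$ be a trajectory of (5) on $[0,T]$ whose input vanishes after $s_*$. Put $X=x(T)$, and define $\Gamma$ from $x$ as in (4). Then
$$|\Gamma(s)-b^\top e^{A(T-s)}HX|\le C\|x\|,\qquad 0\le s\le T. \tag{11}$$
If $0<\|x\|\le K|X|$ and $T$ is large enough in terms of $K$, every maximizer of $|\Gamma|$ lies in $[0,\ell_0]$.

*Proof:* On $[s_*,T]$ we have $\frac d{ds}(\rho+Wx)=-A^\top(\rho+Wx)$, and $A^\top=A$. Therefore $\rho(s)=e^{A(T-s)}HX-Wx(s)$ there, with $|x(s)|\le|X|\le C\|x\|$. Integrating the adjoint equation over the fixed interval $[0,s_*]$ adds an error of at most $C\|x\|$. This proves (11).

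The vector $\zeta=e^{AT}HX$ satisfies $|\zeta|\ge ce^{\lambda_2T}|X|$. For large $T$, the error in (11) is thus below $c_0|\zeta|/8$. The second claim follows from the choice of $\ell_0$. ∎

Both parts of the theorem are invariant under scaling, so take $x^0=(0,e^{-\lambda_2T})^\top$. Then $J_{init}\le C_0$ for a constant $C_0$.

*Part (a).* Fix $t^*>0$ with $\lambda_{\min}(P)e^{2\lambda_2t^*}>4C_0$, and choose $q$ with $t^*\le t_q\le t^*+1$. Suppose (3) holds for $i\le q$. Then $J_i\le C_0$ and, by (10), $J_i^{def}\le C$ for these $i$.

Whenever $i\le q$ and $u_i$ vanishes after $t^*+1+s_*$, Lemma 1 gives
$$\int_0^\infty|u_i|\,ds\le Ch^{-1}e^{-\lambda_1T}\le\tfrac12e^{-\lambda_2T}.$$
The last inequality holds if the constant in (a) is large enough. It implies
$$[x_i(t)]_2\ge\tfrac12e^{\lambda_2(t-T)},\qquad t\ge0. \tag{12}$$

We claim that $u_i$ vanishes after $t_i+s_*$ for $0\le i\le q$. Suppose $u_{i-1}$ vanishes after that time, as it does for $i=0$. By (12), the default terminal state has norm at least $1/2$. Lemma 2, applied on the current window, then places action $i$ inside $[t_i,t_i+s_*]$. This proves the claim by induction.

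Now (12) with $i=q$ gives $J_q\ge\frac14\lambda_{\min}(P)e^{2\lambda_2t^*}>C_0$, a contradiction.

*Part (b).* Let $\eta_i=[x_{i-1}(t_i+T)]_2$, $\eta_i'=[X_i]_2$ and $c_i^2=J_i^{def}-J_i$. Exact minimization gives $\|x_i-x_{i-1}\|_i=c_i$. Define
$$\Psi_i=\eta_i^2-\delta J_i^{def},$$
where $0<\delta<1/C_0$ is fixed below. We prove by induction that $\Psi_i>0$, $\eta_i>0$, and $u_{i-1}$ vanishes after $t_i+s_*$. This holds for $i=0$.

Assume it for $i$, and take $T$ large in terms of $\delta$. Lemma 2 with $K=\delta^{-1/2}$ places the action in $[t_i,t_i+s_*]$. Comparing the two components of its terminal response gives
$$|\eta_i'-\eta_i|\le\epsilon c_i,\qquad \epsilon=Ce^{-\Delta T}.$$
Since $c_i\le\delta^{-1/2}\eta_i$, we may assume $\eta_i/\sqrt2\le\eta_i'\le2\eta_i$.

After exact minimization, the function $\Gamma$ of the new trajectory has zero mean on the chosen cell, so it vanishes somewhere in that cell. By (11),
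$$|[HX_i]_1|\le Ce^{-\Delta T}\delta^{-1/2}\eta_i .$$
Because $H_{11}>0$, it follows for large $T$ that $|X_i|\le C\eta_i$, with $C$ independent of $\delta$. Then (10) gives
$$J_{i+1}^{def}\le J_i^{def}-c_i^2+C_1h\eta_i^2, \tag{13}$$
with $C_1$ independent of $\delta$. Since $\eta_{i+1}=e^{\lambda_2h}\eta_i'$, we also have
$$\eta_{i+1}^2\ge\eta_i^2-2\epsilon c_i\eta_i+\lambda_2h\eta_i^2\ge\eta_i^2-\delta c_i^2+(\lambda_2h-\epsilon^2/\delta)\eta_i^2 .$$
Fix $\delta$ so that $\delta C_1\le\lambda_2/4$. If $h\ge4\epsilon^2/(\delta\lambda_2)$, then
$$\Psi_{i+1}\ge\Psi_i+\tfrac12\lambda_2h\eta_i^2\ge(1+\tfrac12\lambda_2h)\Psi_i .$$
The induction is complete, and $\eta_i\to\infty$.

It remains to pass from the prediction to the plant. Take any $i$ with $\eta_i=\max_{k\le i}\eta_k$. The stored input after $t_i$ comes from steps $k<i$ with $t_k\ge t_i-s_*$. There are at most $s_*/h$ such steps. By (13) and $J_k^{def}\le\eta_k^2/\delta$, they satisfy $\sum c_k^2\le C\eta_i^2$. Therefore
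$$\big|e^{\lambda_2T}[x_{cl}(t_i)]_2-\eta_i\big|\le C\epsilon\sum c_k\le C\epsilon h^{-1/2}\eta_i\le\eta_i/2,$$
provided the constant in (b) is large enough. Hence $x_{cl}$ is unbounded. ∎

### B. Proof of Theorem 2

All inputs in this proof are constant on cells. We take $h$ small and $T\ge3$, and put $m=\lceil1/h\rceil$. Two elementary facts will be used.

**(F1)** Every trajectory satisfies $h\max_I|x|^2\le C\int_I|x|^2dt$ on each closed cell $I$. Indeed, after rescaling the cell to $[0,1]$, the trajectory has the form $\zeta+\sigma\zeta'+O(h|\zeta'|)$. The claim follows from equivalence of norms on affine functions.

**(F2)** Let $\mathcal R$ be the reachable subspace of a set of columns of $B$. Using only these columns, any $\zeta\in\mathcal R$ can be steered to any $\zeta'\in\mathcal R$ in $m$ cells, with the state bounded by $C(|\zeta|+|\zeta'|)$. Indeed, as $h\to0$, the Gramian of inputs constant on cells converges to the controllability Gramian on $[0,1]$, which is positive definite on $\mathcal R$.

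*Channels and stages.* For $\nu>0$, let $\mathcal X_\nu$ be the spectral subspace of $A$ for eigenvalues with real part less than $\nu$. The subspaces $B^{-1}\mathcal X_\nu$ are nested, and best-action runs are invariant under changes of input coordinates. By the Gram–Schmidt procedure, we may therefore assume that $B^\top QB=I$ and that each $B^{-1}\mathcal X_\nu$ is spanned by coordinate vectors.

For the columns $b_a$ of $B$, put $\nu_a=\inf\{\nu>0:b_a\in\mathcal X_\nu\}$. Order them so that $\nu_1\ge\dots\ge\nu_p\ge0$. Then
$$B^{-1}\mathcal X_\nu=\operatorname{span}\{e_a:\nu_a<\nu\}. \tag{14}$$

Let $L_a$ be $\ln(1/h)/(2\nu_a)$ rounded up to a multiple of $h$, with $L_a=\infty$ if $\nu_a=0$. For small $h$, all $L_a\ge3$. On the window $[0,T]$, call channel $a$ *active* from time
$$s_a=\max\{0,T-L_a\}$$
onward. The times $s_a$ divide the window into at most $p+1$ *stages*.

On each stage, let $\mathcal R$ be the reachable subspace of the active columns. These subspaces increase with time, and the last one is $\mathbb R^n$. On any other stage, let $\nu>0$ be the smallest rate of an inactive channel. The active channels are exactly those with $\nu_a<\nu$. Thus $\mathcal R\subset\mathcal X_\nu$, and
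$$e^{-\nu(T-s)}\le h^{1/2}\quad\text{on the closed stage.} \tag{15}$$
By (14), the span of the inactive columns meets $\mathcal X_\nu$ only at zero. We can therefore fix a projection $\Pi$ onto $\mathcal R$ that annihilates the inactive columns. On the last stage $\Pi=I$. The projections are chosen from a finite family independent of $T$ and $h$, and each satisfies $A\Pi=\Pi A\Pi$.

The next lemma constructs the test trajectory. Its decay is an instance of exponential decay of sensitivities in optimal control [18]. The bound on its input uses the diagonal dominance familiar from $L^2$ projection onto linear splines [19].

**Lemma 3.** There is $\mu>0$, independent of $T$ and $h$, with the following property. For each unit vector $\xi$ there is an input $v$, using only active channels, such that the solutions of
$$\dot y=Ay+Bv,\quad y(0)=0,\qquad -\dot\psi=A^\top\psi+Qy,\quad\psi(T)=Py(T)-\xi$$
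satisfy
$$\int_Ib_a^\top\psi\,ds=0\quad\text{for every cell }I\subset[s_a,T], \tag{16}$$
$$|y(s)|+|\Pi^\top\psi(s)|\le Ce^{-\mu(T-s)}\quad\text{on each closed stage}, \tag{17}$$
$$\int_0^Te^{\mu(T-s)}|v(s)|\,ds\le C. \tag{18}$$

*Proof:* Minimize $\|y\|^2-2\xi^\top y(T)$ over the finite-dimensional space of inputs that use only active channels. Stationarity gives (16). Comparison with $v=0$ gives $\|y\|\le C$.

*1) Decay of $y$.* Let $E_k=\int_0^{t_k}|y|_Q^2\,ds$. Suppose $k<N$ and the $m$ cells before $t_k$ belong to one stage. Then $y(t_k)$ lies in that stage's $\mathcal R$. Replace $v$ on $[0,t_k]$ by zero followed by a transfer from $0$ to $y(t_k)$. Optimality, (F2) and (F1) give
$$E_k\le C|y(t_k)|^2\le Ch^{-1}(E_{k+1}-E_k).$$
This holds for all but at most $m(p+1)$ indices, and $E_k$ is nondecreasing. Since $mh\le2$, there is $\mu>0$ such that
$$\|y\|_{L^2(0,s)}\le Ce^{-2\mu(T-s)},\qquad 0\le s\le T. \tag{19}$$

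*2) Decay of $\Pi^\top\psi$.* Let $k+m\le N$, and let $\zeta$ lie in the subspace $\mathcal R$ of the cell starting at $t_k$. Steer $\zeta$ to zero along a trajectory $z$ as in (F2). The channels used remain active, so (16) gives
$$\psi(t_k)^\top\zeta=\int_{t_k}^{t_{k+m}}y^\top Qz\,ds .$$
By (19), the bound
$$|\Pi^\top\psi(s)|\le Ce^{-2\mu(T-s)} \tag{20}$$
holds at $s=t_k$. It extends across the cell because $\frac d{ds}\Pi^\top\psi=-\Pi^\top A^\top\Pi^\top\psi-\Pi^\top Qy$. On the last $m$ cells it follows from the terminal condition and $\|y\|\le C$.

*3) Bound on $v$.* Fix a channel $a$. On $[s_a,T]$ put
$$\chi=-b_a^\top\dot\psi=b_a^\top(Qy+A^\top\psi).$$
Since $B^\top QB=I$,
$$\dot\chi=v_a+\varphi,\qquad \varphi=b_a^\top(QA-A^\top Q)y-(A^2b_a)^\top\psi .$$
The vectors $Ab_a$ and $A^2b_a$ lie in $\mathcal R$ on every stage after $s_a$. Hence (19) and (20) give
$$\int_{s_a}^Te^{\mu(T-s)}|\varphi|\,ds\le C,\qquad|\chi(T)|\le C,\qquad|\chi(s_a)|\le Ce^{-2\mu(T-s_a)}. \tag{21}$$
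For the last bound, extend $y$ by zero to negative times. Before $s_a$, the derivative of $b_a^\top Qy$ is $b_a^\top QAy$. Therefore $|b_a^\top Qy(s_a)|\le C\int_{s_a-1}^{s_a}|y|\,ds$.

Number the cells of $[s_a,T]$ from $1$ to $M$. Let $w_k$ be $h$ times the value of $v_a$ on cell $k$. Let $F_k$ be the integral of $|\varphi|$ over cell $k$ and its neighbors in $[s_a,T]$.

By (16) and integration by parts, $\chi$ is orthogonal to the hat function at every interior node. For a piecewise linear function with nodal values $V_k$, the hat-weighted mean at node $k$ is $(V_{k-1}+4V_k+V_{k+1})/6$. Apply this to the primitive of $v_a$, and compare consecutive means of $\chi$ with each other and with its endpoint values. We obtain
$$|5w_1+w_2|\le6F_1+6|\chi(s_a)|,\qquad |w_{M-1}+5w_M|\le6F_M+6|\chi(T)|,$$
$$|w_{k-1}+4w_k+w_{k+1}|\le6F_k,\qquad 1<k<M.$$
Multiply row $k$ by $e^{\mu h(M-k)}$ and sum. By (21),
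$$(4-2e^{\mu h})\sum_ke^{\mu h(M-k)}|w_k|\le C .$$
This proves (18) for small $h$.

Finally, on a unit interval, $\max|y|$ is at most the integral of $|y|+|Ay+Bv|$. Thus (18), (19) and (20) imply (17). ∎

Lemma 3 remains true if $\mu$ is decreased. We may therefore assume $\mu\le\nu_a$ for every positive $\nu_a$. Fix $\theta\in(0,1/2]$ with $4\nu_1\theta\le\mu$.

Let $\varsigma$ be Lebesgue measure on $[0,s_1]$ plus a unit mass at each boundary between two stages. At such a boundary, $\Pi$ will denote the projection of the earlier stage. Either $\varsigma=0$ or its support lies in $\{T-s\ge L_1\}$. Hence
$$\int e^{-\mu(T-s)/2}\,d\varsigma(s)\le Ch^\theta. \tag{22}$$

**Lemma 4.** Let $x$ be a trajectory on $[0,T]$. Let $c_*^2$ be the largest decrease of $\|x\|^2$ obtainable by changing its input on one cell, with $c_*\ge0$. Then
$$|x(T)|\le C\Big(h^{\theta-1/2}c_*+e^{-\mu T}|x(0)|+\int e^{-\mu(T-s)}|(I-\Pi)x(s)|\,d\varsigma(s)\Big).$$

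*Proof:* Take $\xi,y,\psi,v$ from Lemma 3, and let $u$ be the input of $x$. On each stage,
$$\frac d{ds}\big(\psi^\top\Pi x\big)=-y^\top Qx+\big(y^\top Q+\psi^\top\Pi A\big)(I-\Pi)x+\psi^\top\Pi Bu .$$
The projection $\Pi$ fixes active columns and annihilates inactive ones. By (16), the last term integrates to zero on every cell.

At a boundary between stages, $\Pi_+\Pi_-=\Pi_-$. The jump of $\psi^\top\Pi x$ is therefore $\psi^\top\Pi_+(I-\Pi_-)x$. Integration gives
$$\xi^\top x(T)=\langle x,y\rangle-\psi(0)^\top\Pi x(0)-\int_0^T\big(y^\top Q+\psi^\top\Pi A\big)(I-\Pi)x\,ds-\sum\psi^\top\Pi_+(I-\Pi_-)x,$$
where the sum runs over these boundaries. By (17), all terms on the right except $\langle x,y\rangle$ obey the required bound.

Every response $g$ to an input supported on one cell satisfies $|\langle x,g\rangle|\le c_*\|g\|$. For a pulse of unit area in channel $a$, on a cell containing $s$, we have $\|g\|\le Ce^{(\nu_a+\mu/2)(T-s)}$. Decompose $y$ into such responses and use (18):
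$$|\langle x,y\rangle|\le Cc_*\max_a\ \sup_{0\le d\le L_a}e^{(\nu_a-\mu/2)d}\le Ch^{\theta-1/2}c_* .$$
Maximizing over $\xi$ proves the lemma. ∎

Now consider a best-action run. Put $g_k=x_k-x_{k-1}$ and $c_k=\|g_k\|_k$. Exact minimization gives $c_k^2=J_k^{def}-J_k$.

**Lemma 5.** If $0\le i\le k$ and $s$ belongs to a closed stage other than the last, then
$$|(I-\Pi)g_k(t_i+s)|\le Ch^{1/2}e^{\mu(T-s)/2}e^{-\mu(t_k-t_i)/2}c_k .$$

*Proof:* Suppose action $k$ adds $w/h$ on $[\tau,\tau+h)$. Then $g_k$ vanishes before $\tau$. For $t\ge\tau$,
$$g_k(t)=\beta(t)\Phi(t)e^{A(t-\tau)}Bw .$$
Here $\beta(t)\in[0,1]$ is the elapsed fraction of the cell, and $\Phi(t)=I+O(h)$ is an average of matrices $e^{-Ar}$ with $0\le r\le h$. The active channels contribute an element of $\mathcal R$. If $w'$ is the inactive part of $w$, it follows that
$$|(I-\Pi)g_k(t)|\le C|e^{A(t-\tau)}Bw'| .$$

Let $\nu$ be as in (15), and let $\pi$ be the spectral projection with kernel $\mathcal X_\nu$. By (14), $\pi Bw'=\pi Bw$ and $|w'|\le C|\pi Bw|$. The spectral gap between the kernel and range of $\pi$ then gives
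$$|e^{Ar}Bw'|\le C|\pi e^{Ar}Bw|,\qquad r\ge0 .$$
Also $\|e^{-Ar}\pi\|\le Ce^{-(\nu-\mu/2)r}$ for $r\ge0$. At time $t_k+T$ we have $\beta=1$, and $\Phi^{-1}$ is bounded. Thus, for $t\le t_k+T$,
$$|(I-\Pi)g_k(t)|\le Ce^{-(\nu-\mu/2)(t_k+T-t)}|g_k(t_k+T)| .$$
Set $t=t_i+s$, and use $|g_k(t_k+T)|\le Cc_k$, (15) and $\nu\ge\mu$. ∎

*Proof of (7).* Fix $q\ge0$ and put $D_q=\sum_{k=0}^qc_k^2$. For $0\le i\le q$,
$$x_{i-1}=x_q-\sum_{k=i}^qg_k,\qquad x_{i-1}(t_i)=x_q(t_i),\qquad |X_i|\le|x_{i-1}(t_i+T)|+Cc_i .$$
Apply Lemma 4 to $x_{i-1}$ on window $i$. By rule (6), $c_*=c_i$. Lemma 5 and (22) give
$$|X_i|\le C\Big(h^{\theta-1/2}c_i+e^{-\mu T}|x_q(t_i)|+\int e^{-\mu(T-s)}|x_q(t_i+s)|\,d\varsigma(s)+h^{\theta+1/2}\sum_{k=i}^qe^{-\mu(t_k-t_i)/2}c_k\Big).$$

By (F1), $h\sum_{i=0}^q|x_q(t_i+s)|^2\le CS_q$ for every $s\in[0,T)$. The last term above is a convolution with a kernel of $\ell^1$ norm at most $C/h$. Minkowski's inequality, Young's inequality and (22) therefore give
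$$h\sum_{i=0}^q|X_i|^2\le C\big(e^{-2\mu T}+h^{2\theta}\big)(S_q+D_q).$$
On the other hand, summing (10) gives
$$S_q+D_q\le J_{init}+Ch\sum_{i<q}|X_i|^2 .$$
Hence $S_q+D_q\le J_{init}+\varepsilon(S_q+D_q)$, where $\varepsilon=C(e^{-2\mu T}+h^{2\theta})$. Choose $T_0$ and $h_0$ so that $\varepsilon\le1/2$. Then
$$S_q+D_q\le(1+2\varepsilon)J_{init}, \tag{23}$$
which proves (7).

*Exponential decay.* We use the summability argument of Datko [20]. On window $i$,
$$x_{i-1}=x_{cl}-\sum_{k=i}^{i+N-1}g_k .$$
Bounding the terminal cost by (F1), we obtain
$$J_i^{def}\le\frac{C(N+1)}h\Big(\int_{t_i}^{t_i+T}|x_{cl}|_Q^2\,dt+\sum_{k=i}^{i+N-1}c_k^2\Big).$$
By (23), $\sum_{i\ge0}J_i^{def}\le KJ_0^{def}$ for some $K=K(T,h)>1$.

The run from step $k$ onward is again a best-action run. Hence $R_k=\sum_{i\ge k}J_i^{def}$ satisfies $R_k\le KJ_k^{def}$, and $R_{k+1}\le(1-1/K)R_k$. This gives the stated decay. Finally, Assumption 1 makes $J_i^{def}$ a positive definite quadratic form in the current state and stored plan. ∎

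### C. Proof of Corollary 1

Fix $T$ and $h$, and let $z$ collect the current state and default plan. For the linearization, choosing cell $j$ gives a linear update $z^+=F_jz$, and its score in (6) is a quadratic form $\sigma_j(z)$.

For the nonlinear plant, the default trajectory, the adjoint and each $\bar\Gamma_j$ differ from their linear counterparts by $o(|z|)$. Input bounds are inactive for small $z$. Thus the chosen cell satisfies
$$z^+=F_jz+o(|z|),\qquad \sigma_j(z)\ge\max_k\sigma_k(z)-o(|z|^2).$$

By Theorem 2, there is $q$ such that all linear best-action runs satisfy $|z_q|\le|z_0|/4$. Suppose there were nonlinear runs with $z_0\to0$ and $|z_q|>|z_0|/2$. Divide them by $|z_0|$, and pass to a convergent subsequence that uses the same $q$ cells. The limit is a linear best-action run with $|z_0|=1$ and $|z_q|\ge1/2$, a contradiction.

Small states therefore halve every $q$ steps. In between, they grow by at most a bounded factor. ∎

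### D. Proof of Theorem 3

Apply Lemma 1 with $\bar J=KJ_{init}$, and let $q\to\infty$. This gives
$$\int_0^\infty e^{-\lambda_1s}|u_{cl}|\,ds\le Ch^{-1}e^{-\lambda_1T}\sqrt{KJ_{init}} .$$
Since $\|e^{At}\|\le Ce^{\lambda_1t}$, variation of constants yields (8).

If $Ax^0=\lambda_2x^0$ with $\lambda_2>0$, then $J_{init}\le Ce^{2\lambda_2T}|x^0|^2$. Hence
$$\frac{|x_{cl}(t)-e^{At}x^0|}{|e^{At}x^0|}\le \frac{C\sqrt K}h\,e^{-(\lambda_1-\lambda_2)(T-t)},$$
and (9) follows. ∎

### E. Proof of Proposition 1

The construction alternates between two intervals. Each action nearly reflects the terminal state, and each pair of reflections moves the slow mode by a small amount.

Scale the initial state to $x^0=(0,e^{-\lambda_2T})^\top$, so that $X_{-1}:=x_{-1}(T)=(0,1)^\top$. Take $W$ and $H=P+W$ as in Appendix A. Integrating the derivative of $|x_i|_W^2$ gives, for $i\ge-1$,
$$S_i=|X_i|_H^2-|x^0|_W^2-2\int_0^\infty x_i^\top Wb\,u_i\,ds. \tag{24}$$
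The Riccati equation gives $[Pb]_j^2=2\lambda_jP_{jj}+2$ and $(\lambda_1+\lambda_2)P_{12}=[Pb]_1[Pb]_2$. Since $W$ is diagonal, $H_{12}=P_{12}\ne0$. Write
$$|X|_H^2=z^2+\eta^2,\qquad z=[HX]_1/\sqrt{H_{11}},\qquad\eta=\kappa[X]_2,$$
with $\kappa>0$. The coordinates of $X_{-1}$ are $(z_*,\kappa)$, with $z_*\ne0$.

We choose a small $\beta\le1/2$, then a large $\Omega\ge e^\Delta$, and then $h_1$. Constants in $O(\cdot)$ are independent of these choices. Define $L,\tau,M$ by
$$e^{-\Delta L}=\Omega h,\qquad\tau=T-L,\qquad M=2\lfloor\beta/(\Omega h)\rfloor .$$
Then $t_M\le1\le\tau$, and $L\ge2$ for small $h$. During the first $M$ steps, the plan will be constant on each interval $U_r=[\tau+r,\tau+r+1)$, $r=0,1$, and zero elsewhere.

Changing the value on $U_r$ by $\delta$ at step $i$ changes $[X]_j$ by
$$\delta\,\lambda_j^{-1}(1-e^{-\lambda_j})\,e^{\lambda_j(L+t_i-r)} .$$
The point $(z,\eta)$ therefore moves along a line of slope
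$$\frac{d\eta}{dz}=\kappa'\Omega h\,e^{\Delta(r-t_i)}\big(1+O(\Omega h)\big), \tag{25}$$
where $\kappa'>0$ is a constant.

At step $i<M$, use $r=1$ if the default terminal state has $z>0$, and $r=0$ if it has $z<0$. Move to the point of the line at which $z$ has the opposite sign and
$$z^2+\eta^2=z_*^2+\kappa^2-(i+1)h. \tag{26}$$

We check inductively that this point exists. Each earlier action changed $\eta$ by $O(\Omega h)$, and each shift changed $(z,\eta)$ by $O(h)$. Thus $|\eta-\kappa|=O(\beta)$. For small $\beta$ and $h$, the point of the line with $z=0$ lies strictly inside the circle (26). The required intersection therefore exists, and it has $|z|\ge|z_*|/2$.

Shifts preserve the sign of $z$, so $r$ alternates. By (26), $|z|$ changes by $O(\Omega h)$ per step. By (25), two consecutive steps change $\eta$ by
$$-2|z|\kappa'\Omega h\,e^{-\Delta t_i}(e^\Delta-1)+O(\Omega^2h^2)+O(h)\le-c\,\Omega h,$$
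when $\Omega$ is large and $h$ is small. After $M$ steps we have $[X_{M-1}]_2\le1-\gamma$, for a constant $\gamma\in(0,1)$. The plan vanishes after $\tau+2$, so
$$[x_{M-1}(\tau+2)]_2\le(1-\gamma)\,[e^{A(\tau+2)}x^0]_2. \tag{27}$$

We next verify (3) for these steps. Each action has $|\delta|\le Ce^{-\lambda_1L}$, and $M\le e^{\Delta L}$. Hence $|u_i|$ and $|x_i|$ are at most $Ce^{-\lambda_2L}$ on $[\tau,\tau+2]$. In one step, the integral term of (24) changes by at most
$$Ce^{-(\lambda_1+\lambda_2)L}=C(\Omega h)^{1+2\lambda_2/\Delta}\le h$$
for small $h$. By (26), the first term of (24) decreases by exactly $h$. Thus (3) holds for $i<M$.

For $i\ge M$, overwrite the newly appended cell with $-\frac12b^\top PX_{i-1}$. The Riccati equation gives
$$S_i-S_{i-1}=\big(-h+O(h^2)\big)|X_{i-1}|^2\le0 .$$
These actions leave the input on $[0,T]$ unchanged. Hence (27) holds for the closed loop, and
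$$\tau_\gamma\le\tau+2=T-\frac{\ln(1/h)}\Delta+\frac{\ln\Omega}\Delta+2 .\qquad∎$$
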